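# Group sparse recovery in impulsive noise at the Gaussian rate under a sharp leverage condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of group sparse signals from a fixed sensing matrix in impulsive noise. Under the sharp block restricted isometry condition, Huang, Zhang, Wang and Wang bounded the error by the $l_p$-norm of the noise, which grows with the number and size of the impulses. We keep their objective and their isometry condition and change the data constraint. On all rows of small block leverage, independent symmetric noise then costs no more, up to a constant, than Gaussian noise of the same median size. No moment is assumed, and the bound holds for all signals simultaneously. The leverage condition is $\mu\log(e^2k/k_0)\log(3n)\lesssim\alpha^2$, where $k_0$ of the $k$ groups are active, $n$ is the number of measurements and $\alpha$ is the probability that a noise entry is small. For Hadamard matrices, we prove that no decoder can relax this condition by more than a constant factor. We also show that the $l_p$, Huber and Lorentzian models fail, for every regularization parameter, on instances that the new model recovers exactly. The new model is nonconvex, and no polynomial-time algorithm is claimed.

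**Keywords.** Compressed sensing; group sparse; impulsive noise; block restricted isometry property; leverage; minimax rate.

**AMS Classification (2020):** 94A12, 62J07, 62F35

## 1 Introduction

Compressed sensing aims to reconstruct a sparse vector $x\in\mathbb R^N$ from noisy measurements $b\approx\Phi x$, where $\Phi\in\mathbb R^{n\times N}$. If $\Phi$ has the restricted isometry property (RIP) [1], then $l_1$ minimization does so with an error proportional to the energy of the noise. In impulsive noise, a few entries can make that energy arbitrarily large. For this reason the quadratic data fit has been replaced by the $l_1$-norm [2] and by the $l_p$-norm [3].

Many signals are also group sparse: their coordinates are partitioned into groups $g_1,\dots,g_k$, of which at most $k_0$ are active. The usual regularizer is then $\|x\|_{2,\mathcal I}=\sum_j\|x_{g_j}\|_2$, and the usual hypothesis is the block-RIP of Eldar and Mishali [4]. Huang, Zhang, Wang and Wang [5] studied the model
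$$\min_{\hat x}\ \|\hat x\|_{2,\mathcal I}+\frac1\nu\|\Phi\hat x-b\|_p^p,\tag{1.1}$$
whose constrained form is
$$\min_{\hat x}\ \|\hat x\|_{2,\mathcal I}\quad\text{subject to}\quad\|\Phi\hat x-b\|_p\le\eta .\tag{1.2}$$
Their main theorem [5, Theorem 3.1] gives $\|x-\tilde x\|_2\le C\eta$ when the noise has $l_p$-norm at most $\eta$. Its proof uses the cone inequality that follows from $\|\tilde x\|_{2,\mathcal I}\le\|x\|_{2,\mathcal I}$, so we read it as a statement about (1.2). Its block-RIP hypothesis comes from [6, 7], which extend [8, 9], and is sharp. The quantity $\eta$, however, still contains every impulse. For symmetric $\tilde\alpha$-stable noise of scale $\gamma$, it is at least of order $\gamma n^{1/\tilde\alpha}$. The passage from bounded to random noise is posed as future work in [5, Remark 2.1].

Bounds that do not depend on the impulses are known under further hypotheses. Karmalkar and Price [10] treat Gaussian matrices. The main results of Li [11] and of Nguyen and Tran [12] for randomly sampled bounded systems concern one signal with random signs. The closest result for a fixed matrix is due to d'Orsi et al. [13]. For groups of size one, they show that the $l_1$-penalized Huber estimator attains the Gaussian rate if $\Phi$ is *well spread*; see also [14]. This means that deleting any $Ck_0\log N/\alpha^2$ rows leaves a constant fraction of $\|\Phi h\|_2$ for nearly sparse $h$. Here $\alpha$ is the probability that a noise entry is small. For an RIP matrix with entries $O(n^{-1/2})$, that property is guaranteed only when $n$ is at least quadratic in $k_0$.

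In this paper we consider
$$b=\Phi x+z+w,\qquad\|z\|_p\le\eta,\tag{1.3}$$
where $z$ is arbitrary and $w$ is random impulsive noise. We propose the model
$$\min_{\hat x}\ \|\hat x\|_{2,\mathcal I}\quad\text{subject to}\quad b-\Phi\hat x\in\{\hat z:\|\hat z\|_p\le\eta\}+\mathcal W,\tag{1.4}$$
where $\mathcal W$ consists of the vectors whose clipped entries pass a family of balance tests.

The contributions are as follows. First, under the block-RIP condition of [5], we prove that (1.4) recovers every block $k_0$-sparse signal with
$$\|x-\tilde x\|_2\lesssim\frac{\eta}{\sqrt\alpha}+\frac\sigma\alpha\sqrt{k_0\big(d+\log(ek/k_0)\big)},$$
provided that $w$ lies on rows of small block leverage. Here $d$ is the largest group size and $\mathbb P(|w_i|\le\sigma)\ge\alpha$. The theorem of [5] is the case $\mathcal W=\{0\}$, and the second term is minimax optimal. For entries $O(n^{-1/2})$, the required $n$ is nearly linear in $k_0d$, and neither the matrix nor the signal needs to be random. Second, we prove that the leverage condition is sharp, including both of its logarithms and its dependence on $\alpha$. Third, we prove that (1.1), (1.2) and the Huber estimator of [13] do not satisfy such a bound.

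Several ideas are borrowed. Our first test is a group Dantzig constraint [15] applied to Huber's score, and multiscale tests on residuals go back at least to Davies and Kovac [16]. Lemma 3.2 uses a single mirror descent potential to pay for corrections at all scales. This device appears in the work of Burstein, Iosevich and Krause [17] on randomly sampled Fourier matrices, which improves [18]; we adapt it to block leverage. The examples in Section 4 use indicators of subspaces, as in [19, 20], and geometric noise, as in the lower bounds of [13, 14].

Section 2 describes the noise and defines $\mathcal W$. Section 3 proves the recovery theorem, Section 4 proves the two negative results, and Section 5 concludes. The probability estimate for the noise is in the Appendix.

## 2 Some preliminaries

For $T\subseteq\{1,\dots,k\}$, the vector $h[T]$ agrees with $h$ on the groups in $T$ and vanishes elsewhere. For $u\in\mathbb R^n$ and a set $S$ of rows, $u_S$ is defined likewise. We write $\|h\|_{2,q}=(\sum_j\|h_{g_j}\|_2^q)^{1/q}$. Fix $1\le k_0\le k$ and put
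$$\Lambda=\log(e^2k/k_0)\ge2,\qquad s=k_0(d+\Lambda),$$
$$\|a\|_{(k_0)}=\max_{|T|\le k_0}\|a[T]\|_2,\qquad\epsilon(x)=k_0^{-1/2}\min_{|T|\le k_0}\|x[T^c]\|_{2,\mathcal I}.$$
Every block of $a$ outside the $k_0$ largest has norm at most $k_0^{-1/2}\|a\|_{(k_0)}$. Hence
$$|\langle a,h\rangle|\le\|a\|_{(k_0)}\big(\|h\|_2+k_0^{-1/2}\|h\|_{2,\mathcal I}\big).\tag{2.1}$$
Let $\beta$ satisfy $\|\Phi h\|_2\le\beta\|h\|_2$ for all block $k_0$-sparse $h$. Then $\|\Phi^\top y\|_{(k_0)}\le\beta\|y\|_2$, and (2.1) gives
$$\|\Phi h\|_2\le\beta\big(\|h\|_2+k_0^{-1/2}\|h\|_{2,\mathcal I}\big)\quad\text{for all }h.\tag{2.2}$$

### A. Impulsive noise and block leverage

Let $\Omega\subseteq\{1,\dots,n\}$, $\sigma\ge0$ and $0<\alpha\le1$. We call $w$ a *$(\sigma,\alpha)$-noise on $\Omega$* if its entries are independent and symmetric, vanish outside $\Omega$, and satisfy $\mathbb P(|w_i|\le\sigma)\ge\alpha$. The entries need not be identically distributed. All three noise models of [5] are covered.

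(i) *Stable noise.* Suppose that $\mathbb Ee^{itw_j}=e^{-|\gamma t|^{\tilde\alpha}}$ with $0<\tilde\alpha\le2$. Then
$$\mathbb E\,\frac{\sin(w_j/\gamma)}{w_j/\gamma}=\int_0^1e^{-t^{\tilde\alpha}}dt\ge\frac1e .$$
The ratio on the left is at most $1$, and at most $1/7$ when $|w_j|>7\gamma$. So we may take $\sigma=7\gamma$ and $\alpha=1/4$, for every $\tilde\alpha$.

(ii) *Generalized Gaussian noise*, or any other symmetric law. Take for $\sigma$ a median of $|w_j|$, and $\alpha=1/2$.

(iii) *Gaussian mixture noise.* If the background component $N(0,\tilde\sigma^2)$ has weight $1-\lambda$, take $\sigma=\tilde\sigma$ and $\alpha=2(1-\lambda)/3$. The variance of the impulses plays no role.

Let $\phi_i$ be the $i$th row of $\Phi$. We call $\|\phi_i\|_{(k_0)}^2$ its *block leverage*, and we fix $\mu>0$ with
$$\|\phi_i\|_{(k_0)}^2\le\mu\quad\text{for all }i\in\Omega.\tag{2.3}$$

### B. A potential function

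Put $q=\Lambda/(\Lambda-1)\in(1,2]$ and
$$F(h)=\|h\|_2^2+e^2\Lambda k_0^{1-2/q}\|h\|_{2,q}^2,\qquad D(h,y)=F(h)-F(y)-\langle\nabla F(y),h-y\rangle .$$
The function $F$ is differentiable and strongly convex. Thus $\nabla F$ is a bijection of $\mathbb R^N$, and $\nabla F(0)=0$. Let
$$K=\{h:\ \|h\|_2\le1,\ \|h\|_{2,\mathcal I}\le3\sqrt{k_0}\}.$$

**Lemma 2.1.** *We have $F\le68\Lambda$ on $K$. Moreover, $D(h,y)\ge\langle\phi_i,h-y\rangle^2/(2\mu)$ for all $h,y\in\mathbb R^N$ and $i\in\Omega$.*

*Proof.* For $h\in K$, Hölder's inequality gives $\|h\|_{2,q}\le\|h\|_{2,\mathcal I}^{2/q-1}\|h\|_2^{2-2/q}\le3k_0^{1/q-1/2}$. Hence $F(h)\le1+9e^2\Lambda\le68\Lambda$.

For $1<q\le2$, the $L_q$-norm satisfies $\frac12(\|a+a'\|^2+\|a-a'\|^2)\ge\|a\|^2+(q-1)\|a'\|^2$, see [21]. The norm $\|\cdot\|_{2,q}$ satisfies the same inequality, because pairing each block with a Gaussian vector embeds it isometrically in an $L_q$ space. By repeated halving of the segment from $y$ to $h$, the Bregman divergence of $\|\cdot\|_{2,q}^2$ is at least $(q-1)\|v\|_{2,q}^2$, where $v=h-y$.

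Now $\Lambda(q-1)\ge1$ and $\|v\|_{2,\mathcal I}\le k^{1/\Lambda}\|v\|_{2,q}\le e\,k_0^{1-1/q}\|v\|_{2,q}$. Therefore $D(h,y)\ge\|v\|_2^2+\|v\|_{2,\mathcal I}^2/k_0$. The claim follows from (2.1) and (2.3). □

### C. The set $\mathcal W$

Set $\theta_j=2^{2-j}\sqrt\mu$ for $j\ge1$. Consider words over the alphabet $\{\pm\phi_i:i\in\Omega\}\cup\{*\}$. A word is read from the left, starting with $j=1$ and $\zeta=0\in\mathbb R^N$. A letter $a=\pm\phi_i$ replaces $\zeta$ by $\zeta+\theta_ja/\mu$, and the letter $*$ replaces $j$ by $j+1$. With the final values of $j$ and $\zeta$, put $y=(\nabla F)^{-1}(\zeta)$. The *pattern* of the word is the vector $\xi\in\{0,\pm1\}^n$ given by
$$\xi_i=\begin{cases}\operatorname{sign}\langle\phi_i,y\rangle,&i\in\Omega\text{ and }|\langle\phi_i,y\rangle|>2\theta_j,\\0,&\text{otherwise.}\end{cases}$$
For $\ell\ge1$, let $\mathcal S_\ell$ be the set of patterns of words of length $\ell-1$. Then $|\mathcal S_\ell|\le(3n)^\ell$. Put $r_\ell(\xi)=\sqrt{6\ell\|\xi\|_1\log(3n)}$.

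For $\sigma>0$, let $\psi(t)=\max\{-1,\min\{1,t/(2\sigma)\}\}$. For $\sigma=0$, let $\psi=\operatorname{sign}$, with $\psi(0)=0$. We apply $\psi$ to vectors entrywise. Define $\mathcal W$ as the set of all $v\in\mathbb R^n$ supported on $\Omega$ such that
$$\|\Phi^\top\psi(v)\|_{(k_0)}\le6\beta\sqrt s,\tag{2.4}$$
$$|\langle\xi,\psi(v)\rangle|\le r_\ell(\xi)\quad\text{for all }\ell\ge1,\ \xi\in\mathcal S_\ell.\tag{2.5}$$
The tests with $\ell\ge n$ hold automatically, so there are finitely many constraints. The set $\mathcal W$ does not depend on $\alpha$.

## 3 Analysis of the proposed formulation

The block-RIP constant $\delta_m$ is the least $\delta$ such that $(1-\delta)\|h\|_2^2\le\|\Phi h\|_2^2\le(1+\delta)\|h\|_2^2$ for all block $m$-sparse $h$. Let $\tau k_0\ge2$ be an integer and write $\delta=\delta_{\tau k_0}$. The hypothesis of [5] is
$$\delta<\frac{\tau}{4-\tau}\quad(0<\tau<4/3),\qquad\delta<\sqrt{\frac{\tau-1}\tau}\quad(\tau\ge4/3).\tag{3.1}$$
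It implies that
$$\|\Phi h\|_2\ge\kappa\|h\|_2\quad\text{whenever }\|h[T^c]\|_{2,\mathcal I}\le\|h[T]\|_{2,\mathcal I}\text{ for some }|T|\le k_0,\tag{3.2}$$
where, in the two ranges respectively,
$$\kappa=\frac{\tau-(4-\tau)\delta}{\sqrt{2(1+\delta)}\max\{\tau,\sqrt\tau\}},\qquad\kappa=\frac{\tau\big(\sqrt{(\tau-1)/\tau}-\delta\big)}{\sqrt{2\tau(\tau-1)(1+\delta)}}.$$
This is established in the proofs of [7, Theorem 1.1] and [6, Theorem 3.1]; see also [5, (3.11)]. Splitting a block $k_0$-sparse vector into $\lceil1/\tau\rceil$ pieces shows that we may take $\beta^2=\lceil1/\tau\rceil(1+\delta)$. So, under (3.1), both $\kappa$ and $\beta$ depend only on $\tau$ and $\delta$. We always have $\kappa\le\beta$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\Phi$ satisfy (3.1), or more generally (3.2) with some $\kappa>0$. Let $0<p\le2$ and $\eta\ge0$, let $w$ be a $(\sigma,\alpha)$-noise on $\Omega$, and assume that*
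$$\mu\,\log(e^2k/k_0)\,\log(3n)\le c\,\kappa^2\alpha^2.\tag{3.3}$$
*Then, with probability at least $1-n^{-2}-e^{-2s}$, the following holds for all $x\in\mathbb R^N$ and all $z$ with $\|z\|_p\le\eta$.*

*With $b$ given by (1.3), the vector $x$ is feasible for (1.4). Every feasible $\tilde x$ with $\|\tilde x\|_{2,\mathcal I}\le\|x\|_{2,\mathcal I}$, and in particular every solution of (1.4), satisfies*
$$\|x-\tilde x\|_2\le\mathcal E:=C\left(\frac{\eta}{\kappa\sqrt\alpha}+\frac{\beta\sigma\sqrt s}{\kappa^2\alpha}+\frac\beta\kappa\,\epsilon(x)\right),\tag{3.4}$$
$$\|x-\tilde x\|_{2,p'}\le4k_0^{1/p'-1/2}\,\mathcal E\qquad(1\le p'\le2),\tag{3.5}$$
$$\|x-\tilde x\|_{2,p'}\le4k^{1/p'-1}k_0^{1/2}\,\mathcal E\qquad(0<p'<1).\tag{3.6}$$

**Remark 3.1.** If $\Omega=\emptyset$, then (3.3) imposes nothing, $\mathcal W=\{0\}$, and (1.4) is (1.2). Taking $\sigma=0$ and $\alpha=1$ recovers [5, Theorem 3.1], up to constants. In particular (3.1) cannot be relaxed, by the examples in [6, 7].

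The theorem applies to every matrix admitted in [5]. Given independent symmetric noise on all rows, let $\Omega$ consist of the rows whose leverage meets (3.3), and put the remaining noise into $z$. Then $\eta$ only has to cover the rows of large leverage.

**Remark 3.2.** Suppose that (3.1) holds and $|\Phi_{ij}|\le B_0/\sqrt n$. Then we may take $\Omega=\{1,\dots,n\}$ and $\mu=B_0^2k_0d/n$, and (3.3) becomes
$$n\gtrsim\alpha^{-2}B_0^2\,k_0d\,\log(e^2k/k_0)\log(3n).$$
For stable noise of any index and block $k_0$-sparse $x$, the error is $O(\gamma\sqrt s)$. The bound of [5] is at least of order $\gamma n^{1/\tilde\alpha}$. If $\sigma=\eta=0$, every block $k_0$-sparse signal is recovered exactly, even when most measurements are corrupted.

**Remark 3.3.** For $\alpha\le1/2$, Gaussian noise of standard deviation $\sigma/(2\alpha)$ is a $(\sigma,\alpha)$-noise. For groups of equal size and $k_0\le k/2$, the minimax error in that noise is at least of order $\sigma\sqrt s/\alpha$, by the standard Fano argument for group sparsity (see [22]). So the second term in (3.4) is optimal up to a factor depending on $\kappa$ and $\beta$.

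The proof of Theorem 3.1 uses two lemmas. The first reduces the error to a direction in $K$.

**Lemma 3.1.** *Assume (3.2). Let $\|\tilde x\|_{2,\mathcal I}\le\|x\|_{2,\mathcal I}$, $v=x-\tilde x$ and $\epsilon=\epsilon(x)$. Then*
$$\|v\|_{2,\mathcal I}\le2\sqrt{k_0}\,(\|v\|_2+\epsilon),\qquad\kappa\|v\|_2\le\|\Phi v\|_2+6\beta\epsilon.\tag{3.7}$$

*Proof.* The triangle inequality gives
$$\|v[T^c]\|_{2,\mathcal I}\le\|v[T]\|_{2,\mathcal I}+2\sqrt{k_0}\,\epsilon$$
when $T$ indexes the $k_0$ largest blocks of $x$. This remains true when $T$ indexes the $k_0$ largest blocks of $v$, which we now assume. The first claim follows.

If $\|v[T^c]\|_{2,\mathcal I}\le\|v[T]\|_{2,\mathcal I}$, the second claim follows from (3.2). Otherwise put $v'=\vartheta\,v[T^c]$, where $\vartheta=1-\|v[T]\|_{2,\mathcal I}/\|v[T^c]\|_{2,\mathcal I}$. Then (3.2) applies to $v-v'$, and $\|v'\|_{2,\mathcal I}\le2\sqrt{k_0}\,\epsilon$. Each block of $v'$ has norm at most $\vartheta\|v[T]\|_{2,\mathcal I}/k_0\le\|v'\|_{2,\mathcal I}/k_0$. Hence $\|v'\|_2\le2\epsilon$, and $\|\Phi v'\|_2\le4\beta\epsilon$ by (2.2). Thus
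$$\kappa\|v\|_2\le\|\Phi(v-v')\|_2+2\kappa\epsilon\le\|\Phi v\|_2+6\beta\epsilon.\qquad\square$$

The second lemma shows that the signed level sets of $\Phi h$ are described by short words.

**Lemma 3.2.** *Let $h\in K$ and $u=\Phi h$. For $j\ge1$ there are integers $\ell_j$ and patterns $\xi^j\in\mathcal S_{\ell_j}$, with supports $S_j$, such that:*

*(a) $\xi^j_iu_i>\theta_j$ for all $i\in S_j$;*

*(b) for every set $S$ of rows,*
$$\frac1{36}\|u_{S\cap\Omega}\|_2^2\le\sum_j\theta_j^2|S_j\cap S|\le\frac43\|u_{S\cap\Omega}\|_2^2;$$

*(c) $\sum_j\theta_j^2\,r_{\ell_j}(\xi^j)\le40\sqrt{\mu\Lambda\log(3n)}\,\|u\|_2$.*

*Proof.* Start from $y=0$ and perform stages $j=1,2,\dots$ in turn. During stage $j$, as long as some $a\in\{\pm\phi_i:i\in\Omega\}$ has $\langle a,h-y\rangle>\theta_j$, replace $y$ by the point $y'$ with $\nabla F(y')=\nabla F(y)+\theta_ja/\mu$.

Put $\omega=\langle a,y'-y\rangle$. By the definition of $D$ and Lemma 2.1,
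$$
\begin{aligned}
D(h,y)-D(h,y')&=\langle\nabla F(y')-\nabla F(y),h-y'\rangle+D(y',y)\\
&\ge\frac{\theta_j(\theta_j-\omega)}\mu+\frac{\omega^2}{2\mu}\ \ge\ \frac{\theta_j^2}{2\mu}.
\end{aligned}
$$
We have $D\ge0$ and $D(h,0)=F(h)\le68\Lambda$. So each stage ends, and the numbers $L_j$ of updates satisfy
$$\sum_jL_j\theta_j^2\le136\mu\Lambda.$$

List the letters used up to the end of stage $j$, separating the stages by $*$. This word has length $\ell_j-1$, where $\ell_j=\sum_{m\le j}(L_m+1)$. Let $\xi^j$ be its pattern. Since $\sum_{j\ge m}\theta_j^2=\frac43\theta_m^2$,
$$\sum_j\theta_j^2\ell_j=\frac43\sum_m(L_m+1)\theta_m^2\le\frac43\Big(136\mu\Lambda+\frac{16\mu}3\Big)\le200\mu\Lambda.\tag{3.8}$$

At the end of stage $j$ we have $|u_i-\langle\phi_i,y\rangle|\le\theta_j$ for all $i\in\Omega$. This proves (a). It also shows that $S_j$ contains every $i\in\Omega$ with $|u_i|>3\theta_j$.

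By (a), $\sum_{j:\,i\in S_j}\theta_j^2\le\frac43u_i^2$, which gives the upper bound in (b). For $i\in\Omega$, (2.1) gives $|u_i|\le4\sqrt\mu=2\theta_1$. If $u_i\ne0$, there is therefore a $j$ with $3\theta_j<|u_i|\le6\theta_j$. For this $j$ we have $i\in S_j$ and $\theta_j^2\ge u_i^2/36$, which gives the lower bound.

Finally, by the Cauchy–Schwarz inequality, (3.8) and (b),
$$\Big(\sum_j\theta_j^2r_{\ell_j}(\xi^j)\Big)^2\le6\log(3n)\sum_j\theta_j^2\ell_j\sum_j\theta_j^2|S_j|\le1600\,\mu\Lambda\log(3n)\|u\|_2^2.\qquad\square$$

**Proof of Theorem 3.1.** Let $G=\{i:|w_i|\le\sigma\}$, which contains all rows outside $\Omega$. By Lemma A.1, with the stated probability we have $w\in\mathcal W$ and
$$|G\cap\operatorname{supp}\xi|\ge\alpha\|\xi\|_1-r_\ell(\xi)\quad\text{for all }\ell\ge1,\ \xi\in\mathcal S_\ell.\tag{3.9}$$
This event does not involve $x$ or $z$, and the rest of the argument is deterministic. Since $w\in\mathcal W$, the vector $x$ is feasible.

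Put $t=\|x-\tilde x\|_2$. To prove (3.4), we may assume that $t>12\beta\epsilon(x)/\kappa$. Let $h=(x-\tilde x)/t$ and $u=\Phi h$. By Lemma 3.1,
$$h\in K,\qquad\|u\|_2\ge\kappa/2.\tag{3.10}$$
Apply Lemma 3.2 to $h$, and write $r_j=r_{\ell_j}(\xi^j)$ and $R=\sum_j\theta_j^2r_j$. By Lemma 3.2(c), (3.3) and (3.10),
$$R\le80\sqrt c\,\alpha\|u\|_2^2.\tag{3.11}$$

Write $b-\Phi\tilde x=\tilde z+\tilde w$ with $\|\tilde z\|_p\le\eta$ and $\tilde w\in\mathcal W$. Put $f=z-\tilde z$ and $\Delta=\psi(\tilde w)-\psi(w)$. Since $p\le2$,
$$\tilde w-w=tu+f,\qquad\|f\|_2\le2\eta.$$
Define three sets of rows:
$$E=\{i:t|u_i|\le2|f_i|\},\qquad A=\{i\in G\setminus E:t|u_i|>2\sigma\},\qquad B=G\setminus(E\cup A).$$
Then
$$\|u_E\|_2^2\le16\eta^2/t^2.\tag{3.12}$$
Outside $\Omega$ we have $tu_i=-f_i$, so all such rows lie in $E$. In particular $A\subseteq\Omega$.

For $i\notin E$, the number $\tilde w_i-w_i$ has the sign of $u_i$ and modulus greater than $t|u_i|/2$. By the definition of $\psi$,
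$$u_i\Delta_i\ge0\ \ (i\notin E),\qquad|\Delta_i|\ge\frac12\ \ (i\in A),\qquad|\Delta_i|\ge\frac{t|u_i|}{4\sigma}\ \ (i\in B).\tag{3.13}$$
If $\sigma=0$, the set $B$ is empty.

*Step 1: a lower bound on $G$.* By Lemma 3.2(b) and (3.9),
$$\frac43\|u_{G\cap\Omega}\|_2^2\ge\sum_j\theta_j^2|S_j\cap G|\ge\alpha\sum_j\theta_j^2|S_j|-R\ge\frac\alpha{36}\|u_\Omega\|_2^2-R.$$
Since $G$ contains the complement of $\Omega$, it follows that
$$\|u_G\|_2^2\ge\frac\alpha{48}\|u\|_2^2-R.\tag{3.14}$$

*Step 2: an upper bound on $A$.* Both $w$ and $\tilde w$ satisfy (2.5). By Lemma 3.2(a), (3.13) and $|\Delta_i|\le2$,
$$\frac12|S_j\cap A|-2|S_j\cap E|\le\langle\xi^j,\Delta\rangle\le2r_j.$$
Multiplying by $\theta_j^2$, summing over $j$ and using Lemma 3.2(b), we obtain
$$\|u_A\|_2^2\le144R+192\|u_E\|_2^2.\tag{3.15}$$

*Step 3: an upper bound on $B$.* We may assume that $\sigma>0$. Both $w$ and $\tilde w$ satisfy (2.4), so (2.1) gives
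$$\langle u,\Delta\rangle=\langle h,\Phi^\top\Delta\rangle\le48\beta\sqrt s.$$
Suppose that $u_i\Delta_i<0$. Then $u_i$ and $\tilde w_i-w_i$ have opposite signs, so $|f_i|=t|u_i|+|\tilde w_i-w_i|$. Hence
$$t|u_i\Delta_i|\le\frac{t|u_i|\,|\tilde w_i-w_i|}{2\sigma}\le\frac{f_i^2}{8\sigma}.$$
Together with (3.13), this yields
$$\frac{t^2\|u_B\|_2^2}{4\sigma}-\frac{\|f\|_2^2}{8\sigma}\le t\langle u,\Delta\rangle\le48\beta t\sqrt s.$$
Therefore
$$\|u_B\|_2^2\le\frac{192\beta\sigma\sqrt s}t+\frac{2\eta^2}{t^2}.\tag{3.16}$$

*Step 4: conclusion.* Since $G\subseteq A\cup B\cup E$, the estimates (3.12) and (3.14)–(3.16) give
$$\frac\alpha{48}\|u\|_2^2\le145R+\frac{3090\,\eta^2}{t^2}+\frac{192\beta\sigma\sqrt s}t.$$
Choose $c$ so that $145\cdot80\sqrt c\le1/96$. By (3.11) and (3.10),
$$\frac{\alpha\kappa^2}{384}\le\frac{3090\,\eta^2}{t^2}+\frac{192\beta\sigma\sqrt s}t.$$
One of the two terms on the right is at least $\alpha\kappa^2/768$. Solving for $t$ in each case proves (3.4).

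Since $\mathcal E\ge\epsilon(x)$, (3.7) now gives $\|x-\tilde x\|_{2,\mathcal I}\le4\sqrt{k_0}\,\mathcal E$. Interpolation with (3.4) proves (3.5). The inequality $\|v\|_{2,p'}\le k^{1/p'-1}\|v\|_{2,\mathcal I}$ for $p'<1$ proves (3.6). □

## 4 Sharpness analysis

In this section $n=N=k=2^L$, all groups have size one, $\Omega$ contains all rows, and $z=0$. The sensing matrix is the Hadamard matrix
$$H=\big(n^{-1/2}(-1)^{a\cdot a'}\big)_{a,a'\in\mathbb F_2^L}.$$
It is symmetric and orthogonal, so its RIP constants vanish and we may take $\kappa=\beta=1$.

Let $m=2^{j_0}$ and $k_0=n/m$. Every row has block leverage $\mu=1/m$. If $V\subseteq\mathbb F_2^L$ is an affine subspace with $m$ points, then $H\mathbf 1_V$ has exactly $k_0$ nonzero entries, each equal to $\pm m/\sqrt n$.

We first show that, once (3.3) fails by a sufficiently large constant factor, no finite error bound is possible.

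**Theorem 4.1.** *Let $2\le m\le n^{1/4}$ and $0<\alpha\le1/2$, and suppose that*
$$\mu\,\log(k/k_0)\,\log n\ge24\alpha^2.\tag{4.1}$$
*For every $M>0$ there is a $(0,\alpha)$-noise $w$, with identically distributed entries, such that every decoder $\hat x$ satisfies*
$$\mathbb P\big(\|\hat x(Hx+w)-x\|_2\ge M\big)\ge\frac14$$
*for some fixed $k_0$-sparse $x$.*

**Remark 4.1.** In this range, the left sides of (3.3) and (4.1) agree up to an absolute factor. Under (3.3), Theorem 3.1 recovers all $k_0$-sparse signals exactly in the same noise. Thus, up to constants, the passage from exact recovery to unbounded error takes place at $\mu\log(k/k_0)\log n\asymp\alpha^2$.

*Proof.* Put $\varrho=(1-\alpha)/(1+\alpha)$. Let $Z$ have the law $\mathbb P(Z=j)=\alpha\varrho^{|j|}$ on $\mathbb Z$. The likelihood ratio of $Z+1$ with respect to $Z$ equals $\varrho^{-1}$ on $\{j\ge1\}$ and $\varrho$ on $\{j\le0\}$. Its second moment is
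$$\frac{1-\alpha}2\varrho^{-2}+\frac{1+\alpha}2\varrho^2=1+\chi,\qquad\chi=\frac{4\alpha^2}{1-\alpha^2}\le6\alpha^2.$$

Put $M'=2M/\sqrt m$, and let the $w_i$ be independent copies of $M'Z$. Set $x_V=M'H\mathbf 1_V$, so that $\|x_V\|_2=2M$ and $Hx_V=M'\mathbf 1_V$. Let $P$ be the law of $w$. Let $Q$ be the law of $Hx_V+w$ for a uniformly random affine subspace $V$ with $m$ points. For an independent copy $V'$ of $V$,
$$\chi^2(Q\|P)=\mathbb E(1+\chi)^{|V\cap V'|}-1.$$

A nonempty intersection $V\cap V'$ has $2^j$ points for some $0\le j\le j_0$, and then contains $j+1$ affinely independent points. There are at most $m^{j+1}$ such tuples in $V$. Each lies in $V'$ with probability
$$\frac mn\prod_{i=0}^{j-1}\frac{m-2^i}{n-2^i}\le\Big(\frac mn\Big)^{j+1}.$$
Hence $\mathbb P(|V\cap V'|=2^j)\le(m^2/n)^{j+1}\le n^{-(j+1)/2}$.

The sequence $2^j/(j+1)$ is nondecreasing for integers $j\ge0$. By (4.1) and $\log m\le j_0+1$,
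$$\chi2^j\le\frac{6\alpha^2m}{j_0+1}(j+1)\le\frac{j+1}4\log n.$$
Since $n^{1/4}\ge2$, we conclude that
$$\chi^2(Q\|P)\le\sum_{j\ge0}n^{-(j+1)/4}\le1.$$
The total variation distance between $P$ and $Q$ is therefore at most $1/2$, and so
$$P(\|\hat x\|_2\ge M)+Q(\|\hat x\|_2<M)\ge\frac12.$$
If the first term is at least $1/4$, take $x=0$. Otherwise some $x_V$ has the required property. □

Next we show that the change of model is necessary. Call $\rho:\mathbb R\to[0,\infty)$ *admissible* if it is even, $\rho(0)=0$, and on $(0,\infty)$ the function $\rho(t)$ is nondecreasing while $\rho(t)/t^2$ is nonincreasing. This includes $|t|^p$ for $0\le p\le2$ (with $0^0=0$), and the Huber and Lorentzian losses at every scale.

**Theorem 4.2.** *Let $m\le\sqrt n/240$ and $x=H\mathbf 1_V$, where $V$ is an affine subspace with $m$ points. Let $b=Hx+w$, where the $w_i$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. With probability at least $1-e^{-n/8}$, the inequality $\|\tilde x-x\|_2>\frac14\|x\|_2$ holds in both of the following cases:*

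*(a) $\tilde x$ minimizes $\|\hat x\|_1+\nu^{-1}\sum_i\rho\big((b-H\hat x)_i\big)$, for any admissible $\rho$ and any $\nu>0$;*

*(b) $\tilde x$ solves (1.2), for any $\eta\ge0$ and any $p\in(0,2]$ with $m\le p\sqrt n/1400$.*

**Remark 4.2.** If also $m\ge C'\log n\log\log n$, with a large absolute constant $C'$, then (3.3) holds with $\alpha=1/2$. Model (1.4) with $\sigma=\eta=0$ then recovers this signal exactly, with high probability. The estimator of [13] is of type (a), so it fails here. The two results are not nested in general: [13] gives an efficient algorithm, and a well spread matrix need not satisfy (3.3).

*Proof.* By Hoeffding's inequality, with the stated probability $w$ has at least $n/4$ nonzero entries. We have $\|x\|_2=\sqrt m$ and $\|x\|_1=\sqrt n$.

Suppose that $h=\tilde x-x$ satisfies $\|h\|_2\le\sqrt m/4$. Let $v=w-Hh$ be the residual of $\tilde x$. At most $m/4$ entries of $Hh$ exceed $1/2$ in modulus. Hence there is a set $J$, disjoint from $V$, with
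$$|J|\ge\frac n4-\frac{5m}4\ge\frac n8,\qquad\frac12\le|v_i|\le\frac32\quad(i\in J).$$

Replacing $\tilde x$ by $h$ changes the residual to $v+\mathbf 1_V$. It lowers the $l_1$-norm by at least
$$\|x\|_1-2\sqrt{k_0}\,\|h\|_2\ge\sqrt n/2.\tag{4.2}$$
We have $\rho(t)\le\rho(1)(1+t^2)$ and $\|v_V+\mathbf 1_V\|_2\le\frac94\sqrt m$. So this replacement raises the sum of the losses by at most
$$7m\rho(1).\tag{4.3}$$

(a) Replacing $\tilde x$ by $\tilde x+Hv_J$ raises the $l_1$-norm by at most $\frac32\sqrt{n|J|}$. It lowers the sum of the losses by at least $|J|\rho(1/2)\ge|J|\rho(1)/4$. Minimality of $\tilde x$ therefore gives $\rho(1)/\nu\le6\sqrt8<17$. By (4.2) and (4.3), minimality also gives $\sqrt n/2\le7m\rho(1)/\nu\le119m$. This contradicts $m\le\sqrt n/240$.

(b) Take $\rho(t)=|t|^p$ and $\vartheta=448m/(pn)\le1$. The vector $h+\vartheta Hv_J$ has residual $v+\mathbf 1_V-\vartheta v_J$. On $J$, the sum of the losses falls by at least
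$$\frac n8\cdot\frac14\big(1-(1-\vartheta)^p\big)\ge\frac{np\vartheta}{64}=7m.$$
By (4.3), this vector is feasible. By (4.2), its $l_1$-norm is at most $\|\tilde x\|_1-\frac12\sqrt n+\frac32\vartheta n<\|\tilde x\|_1$. This contradicts the minimality of $\tilde x$. □

## 5 Conclusions

Under the sharp block-RIP condition, we have replaced the $l_p$-norm of independent symmetric noise by the minimax Gaussian rate on every row of small block leverage. The guarantee is uniform over signals, and it allows additional bounded noise and inexact sparsity. The leverage condition is sharp up to a constant factor for Hadamard matrices, where the usual robust models provably fail. We have not optimized the absolute constants. Like (1.1) with $p<1$, model (1.4) is nonconvex, and its description may have exponentially many constraints. Our results concern its global solutions and do not address their efficient computation.

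## Appendix

The following lemma supplies the event used in the proof of Theorem 3.1.

**Lemma A.1.** *Let $w$ be a $(\sigma,\alpha)$-noise on $\Omega$. With probability at least $1-n^{-2}-e^{-2s}$, we have $w\in\mathcal W$ and (3.9) holds.*

*Proof.* The variables $\psi(w_i)$ are independent, centered and bounded by one. Hoeffding's inequality gives
$$\mathbb P\big(\langle a,\psi(w)\rangle>t\big)\le\exp\big(-t^2/(2\|a\|_2^2)\big)\qquad(a\ne0,\ t>0).\tag{A.1}$$

For each set of $k_0$ groups, take a $\frac12$-net of the unit sphere on those coordinates, with at most $5^{k_0d}$ points. The union $\mathcal N$ of these nets has at most $(ek/k_0)^{k_0}5^{k_0d}\le e^{2s}$ points, and
$$\|\Phi^\top\psi(w)\|_{(k_0)}\le2\max_{v\in\mathcal N}\langle\Phi v,\psi(w)\rangle.$$
By (A.1) with $t=3\beta\sqrt s$, condition (2.4) fails with probability at most $e^{2s}e^{-9s/2}\le e^{-2s}$.

The zero pattern satisfies (2.5) and (3.9) trivially, so fix a nonzero $\xi\in\mathcal S_\ell$. By (A.1), its test in (2.5) fails with probability at most $2(3n)^{-3\ell}$. The indicators of the events $i\in G$ are independent, with means at least $\alpha$. By Hoeffding's inequality, (3.9) fails for $\xi$ with probability at most $\exp(-2r_\ell(\xi)^2/\|\xi\|_1)\le(3n)^{-3\ell}$. The sum of these probabilities over all $\ell$ and $\xi$ is at most
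$$3\sum_{\ell\ge1}(3n)^{-2\ell}=\frac3{9n^2-1}\le n^{-2}.\qquad\square$$
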